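\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\setF}{\mathbb{F}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\setS}{\mathbb{S}}
\newcommand{\setT}{\mathbb{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vf}{\bm{f}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mD}{\bm{\Delta}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
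\newcommand{\trace}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Norming-Set Approach to the Sample Complexity \\ of Structured Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural priors reduce the number of state copies needed for quantum state tomography. Qin, Lukens, Kirby and Zhu recently stated a unified error bound for least-squares estimation over general, low-rank and tensor-network states, and derived it from covering arguments adapted to each class. In this paper, we give one short proof for all classes. It uses a maximal determinant, a count of monomials and the scalar Bernstein inequality. The only property of the model that enters is that the state is a polynomial in its parameters. Under the original assumptions on the measurements, we obtain an explicit error bound for every number of shots. It gives the stated rate and failure probability with absolute constants above an explicit number of shots, and with a measurement-dependent constant for every number of shots. The original statement has no such qualification, and we show that one is necessary: with absolute constants and an unrestricted number of shots, the statement is false for pure states measured with a spherical $3$-design.
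\end{abstract}

\section{Introduction}

Quantum state tomography (QST) is the task of estimating the density matrix of a quantum system from measurements on identical copies. For $n$ qudits of local dimension $d$, this matrix has size $D\times D$ with $D=d^n$, and the number of copies needed for a general state is exponential in $n$~\cite{haah}. Much effort has therefore gone into states with few degrees of freedom, notably low-rank states~\cite{haah,guta} and tensor-network states~\cite{qinmpo,qin1d}. A survey is given in~\cite{review}.

Qin, Lukens, Kirby and Zhu~\cite{source} treat these models together by writing the state as $\mF\mF^\dagger$ with $\mF$ in a structured set $\setF$. Their main theorem~\cite[Theorem~1]{source} concerns least-squares estimation (LSE) from $M$ shots per measurement setting. Under an identifiability condition with constant $C_1$ and a variance condition with constant $C_2$, it asserts that
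\begin{equation}
\label{eq:claim}
\|\wh\vrho-\vrho^\star\|_F\le O\left(\sqrt{\frac{C_2\log N_\epsilon(\ol\setF)}{C_1^2M}}\right)
\quad\text{with probability}\quad 1-e^{-\Omega(\log N_\epsilon(\ol\setF))},
\end{equation}
where $N_\epsilon(\ol\setF)$ is the covering number of the normalized differences of states in the model. The argument imports $\epsilon$-nets for low-rank matrices from~\cite{candes}. From~\cite{qinmpo} it imports nets for matrix product operators, an estimate of the discretization error and a multinomial tail bound. Matrix product states need a further argument, based on a perturbation bound for factors. The extension in~\cite{qinnoisy} also rests on covering numbers for the individual classes.

A different way to discretize a supremum comes from approximation theory. A \emph{norming set} is a finite subset on which every function in a given space attains a fixed fraction of its maximum modulus. Points that maximize a determinant (Fekete points) form such a set with a poor constant, and passing to powers of the functions improves the constant. This device appears in the work of Bloom, Bos, Calvi and Levenberg~\cite{bloom} and, for varieties, of Altschuler and Parrilo~\cite{altschuler}. Barvinok~\cite{barvinok} uses tensor powers in the same way for linear functionals. Closest to us in method are Zhang and Kileel~\cite{zhang}, who combine norming sets with a union bound to analyze random sketches of polynomial images. Polynomial images also occur as mean classes for random tensors in~\cite[Appendix~C]{zhou}, where they are handled by a covering lemma.

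In this paper, we apply norming sets to structured QST. The norming-set construction is not ours, although we prove the version that we need in full. Our first contribution is a one-page proof of the recovery guarantee, given in Appendix~\ref{app:main}. The key observation is that the construction is unaffected if each error direction is rescaled by an arbitrary number. We divide each direction by its own Bernstein deviation level, and one union bound then controls all of them. No net, canonical form or distinction between state classes is needed. The test points are multiples of actual differences $\vrho-\vrho^\star$, so the variance condition applies to them exactly as assumed. This need not be true of the net points in~\cite{source}.

Our second contribution concerns the range of validity of Eq.~\eqref{eq:claim}, for which~\cite{source} states no condition on $M$. We prove it with absolute constants for all $M$ above an explicit threshold, and for all $M\ge1$ with a constant that depends on the measurement. We do not prove it with absolute constants for all $M$, because that statement is false (Theorem~\ref{thm:lower}). The derivation in~\cite{source} uses a sub-Gaussian tail at every deviation level, which a variance bound does not supply. Our counterexample exploits the heavy tails of Clifford measurements, established for shadow estimation by Helsen and Walter~\cite{helsen}. We note that the current version of~\cite{qin1d}, which treats matrix product operators under design measurements, also imposes a lower bound on $M$.

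\section{Structured Factorizations as Polynomial Images}
\label{sec:classes}

A set $\setF$ of factors with $\|\mF\|_F=1$ induces the state class $\setX=\{\mF\mF^\dagger:\mF\in\setF\}$. We assume $d,n\ge2$, and all logarithms are natural. Our analysis uses a single property of $\setX$.

\begin{defi}
A set $\setX$ of density matrices has \emph{type} $(P,m)$, where $P\ge1$ and $m\ge2$, if it is contained in the image of a polynomial map $\Phi$ of degree at most $m$ from $\R^P$ to the Hermitian $D\times D$ matrices. We then write
\begin{equation}
L_0=P\,\lceil 2\log(em)\rceil .
\end{equation}
\end{defi}

The theorem of~\cite{source} covers the five classes below; neural density operators are explicitly excluded there. In each case $\Phi(\vtheta)=\mF(\vtheta)\mF(\vtheta)^\dagger$, where $\vtheta$ lists the real and imaginary parts of the free entries. Since only containment is required, the normalization of $\mF$ can be ignored.

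\paragraph{General and low-rank states.}
The set $\setF_{\rm LR}$ consists of factors in $\C^{D\times r}$, so $P=2Dr$ and $m=2$. The set $\setF_{\rm simplex}$ is the case $r=D$. For its subset $\setF_{\rm Cholesky}$ of lower-triangular factors with positive diagonal, we use the same map as for $\setF_{\rm simplex}$.

\paragraph{Matrix product state (MPS).}
The factor is a vector with entries $\mX_1^{i_1}\cdots\mX_n^{i_n}$, where $i_\ell\in[d]$, $\mX_\ell^{i_\ell}\in\C^{r_{\ell-1}\times r_\ell}$ and $r_0=r_n=1$. Thus $P=2d\sum_\ell r_{\ell-1}r_\ell$ and $m=2n$.

\paragraph{Low-rank matrix product operator (LR-MPO).}
The factor has entries $\mX_1^{i_1}\cdots\mX_B^{i_B,j}\cdots\mX_n^{i_n}$, where one site $B$ also carries the column index $j\in[r]$. Arrange the tensor at that site as a $dr_{B-1}r_B\times r$ matrix $\mY$. Then $\mF\mF^\dagger$ depends on $\mY$ only through $\mY\mY^\dagger$, so $r$ can be replaced by $r'=\min\{r,dr_{B-1}r_B\}$ without changing $\setX$. Hence $m=2n$ and
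\begin{equation}
\label{eq:lrmpo}
P=2d\Big(r'r_{B-1}r_B+\sum_{\ell\ne B}r_{\ell-1}r_\ell\Big)\le 2d^2\sum_{\ell=1}^n r_{\ell-1}^2r_\ell^2 .
\end{equation}

In summary,
\begin{equation}
\label{eq:table}
L_0=\begin{cases}
O(d^{2n}), & \setF_{\rm simplex},\ \setF_{\rm Cholesky},\\
O(d^nr), & \setF_{\rm LR},\\
O(d\log n\sum_\ell r_{\ell-1}r_\ell), & \setF_{\rm MPS},\\
O(d^2\log n\sum_\ell r_{\ell-1}^2r_\ell^2), & \setF_{\text{LR-MPO}}.
\end{cases}
\end{equation}
These are the four expressions that~\cite[Eq.~(13) and Appendix~B]{source} substitutes for $\log N_\epsilon(\ol\setF)$. For LR-MPOs, the exact count in Eq.~\eqref{eq:lrmpo} is better: at fixed $r$ it is quadratic, rather than quartic, in the bond dimensions.

\section{Least-Squares Estimation}

Consider $Q$ positive operator-valued measures (POVMs) $\{\mA_{q,k}\}_{k\in[K]}$, $q\in[Q]$. Each is applied to $M$ independent copies of $\vrho^\star\in\setX$, and a shot of the $q$-th POVM returns $k$ with probability $\ip{\mA_{q,k}}{\vrho^\star}=\trace(\mA_{q,k}\vrho^\star)$. Let $\wh\vp\in\R^{QK}$ collect the empirical frequencies, and put
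\[
\calA(\mH)=\big(\ip{\mA_{q,k}}{\mH}\big)_{q,k},\qquad \beta=\max_{q,k}\|\mA_{q,k}\|_F .
\]
We let $\wh\vrho\in\setX$ be any function of the data that satisfies
\begin{equation}
\label{eq:lse}
\|\calA(\wh\vrho)-\wh\vp\|_2\le\|\calA(\vrho^\star)-\wh\vp\|_2 .
\end{equation}
This includes every solution of the constrained LSE, with ties broken in any way.

\subsection{Sample complexity}

\begin{theorem}
\label{thm:main}
Let $\setX$ have type $(P,m)$. Suppose that, for some $C_1,C_2>0$ and all $\vrho,\vrho^\star\in\setX$,
\begin{gather}
\label{eq:C1}
\sum_{q,k}\ip{\mA_{q,k}}{\vrho-\vrho^\star}^2\ge C_1\|\vrho-\vrho^\star\|_F^2,\\
\label{eq:C2}
\sum_{q,k}\ip{\mA_{q,k}}{\vrho-\vrho^\star}^2\ip{\mA_{q,k}}{\vrho^\star}\le C_2\|\vrho-\vrho^\star\|_F^2 .
\end{gather}
Fix $\vrho^\star\in\setX$, $M\ge1$ and $L\ge L_0$, and set $\delta=\sqrt{C_2L/(C_1^2M)}$. With probability at least $1-2e^{-L}$,
\begin{equation}
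\label{eq:allM}
\|\wh\vrho-\vrho^\star\|_F\le 11\,\delta+\frac{8\beta L}{C_1M},
\end{equation}
and
\begin{equation}
\label{eq:largeM}
\|\wh\vrho-\vrho^\star\|_F\le 19\,\delta
\qquad\text{if}\quad M\ge\frac{\min\{\beta^2,C_1\}}{C_2}\,L .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Equations~\eqref{eq:C1} and~\eqref{eq:C2} are the hypotheses of~\cite[Theorem~1]{source}, unchanged. Taking for $L$ a constant multiple of the expressions in Eq.~\eqref{eq:table} turns Eq.~\eqref{eq:largeM} into the error bounds and failure probabilities derived there, for all five classes. One may instead read $N_\epsilon(\ol\setF)$ in Eq.~\eqref{eq:claim} as the exact covering number. Appendix~\ref{app:cover} shows that $L=20\log N_\epsilon(\ol\setF)$ is also allowed, so this reading is covered too.

The same rate holds for every $M$ if the constant may depend on the measurement. Put $\kappa=\beta C_1/C_2$, so that the last term of Eq.~\eqref{eq:allM} equals $8\kappa\delta^2$. Two states are at Frobenius distance at most $\sqrt2$, and $\min\{\sqrt2,8\kappa\delta^2\}\le4\sqrt\kappa\,\delta$. Hence, with probability at least $1-2e^{-L}$,
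\begin{equation}
\|\wh\vrho-\vrho^\star\|_F\le(11+4\sqrt\kappa)\,\delta\qquad\text{for any given } M\ge1 .
\end{equation}

\subsection{Necessity of a condition on the number of shots}

We now show that the last term of Eq.~\eqref{eq:allM} cannot be deleted. Take $d=2$, and let $\vu_1,\dots,\vu_K$ be unit vectors representing the $n$-qubit stabilizer states. There are $K=2^n\prod_{j=1}^n(2^j+1)\le8^{n^2}$ of them~\cite{aaronson}. They form a spherical $3$-design~\cite{kueng,zhu}, which is the first example of a measurement ensemble given for the theorem in~\cite{source}.

\begin{theorem}
\label{thm:lower}
Let $\setX$ be the set of pure states ($\setF_{\rm LR}$ with $r=1$), let $Q=1$, and let $\mA_k=\frac DK\vu_k\vu_k^\dagger$. Then Eqs.~\eqref{eq:C1} and~\eqref{eq:C2} hold with $C_1=\frac{D}{K(D+1)}$ and $C_2=\frac{3}{K^2}$. For $\vrho^\star=\ve_1\ve_1^\dagger$ and all integers $1\le t\le M$, every solution of the constrained LSE satisfies
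\begin{equation}
\Prob\left(\|\wh\vrho-\vrho^\star\|_F\ge\frac1{36}\min\Big\{1,\frac{tD}{M}\Big\}\right)\ge\frac12K^{-t}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For pure states, $\log N_\epsilon(\ol\setF)$ is of order $D$. With $M=D^2$, Eq.~\eqref{eq:claim} would therefore give error $O(D^{-1/2})$ outside an event of probability $e^{-\Omega(D)}$. With $t=\lceil D^{3/4}\rceil$, however, Theorem~\ref{thm:lower} gives error at least $D^{-1/4}/36$ with probability at least $e^{-O(n^2D^{3/4})}$. For large $n$ these are incompatible, whatever the absolute constants. So the rate and the failure probability in Eq.~\eqref{eq:claim} cannot both hold for all $M$.

The example also shows that our extra term has nearly the right size. Take $n$ large, $L=L_0=8D$, $M\ge L$ and $t=\lfloor L/(2\log K)\rfloor$. With probability greater than $2e^{-L}$, the error is then $\Omega(\min\{1,DL/(n^2M)\})$. The last term of Eq.~\eqref{eq:allM} equals $8(D+1)L/M$, so here it cannot be improved by more than a factor $O(\log^2D)$.

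\section{Conclusion}

We derived the LSE guarantee for structured QST from the number of parameters and the degree of the parametrization. The argument applies unchanged to other tensor networks, since their entries are also polynomials in the local tensors. We further showed that the two moment conditions give the bound with absolute constants only when $M$ is large enough. For spherical $3$-designs our threshold is of order $D^2L$, so Theorem~\ref{thm:main} alone does not give a number of copies polynomial in $n$. Any better tail bound for a single direction can be inserted into the same proof.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The only external result we use is Bernstein's inequality~\cite[Theorem~2.10]{blm}. If $Z$ is a sum of independent centered random variables, each bounded by $b$ in absolute value, and $\operatorname{Var}Z\le v$, then
\begin{equation}
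\label{eq:bernstein}
\Prob\big(|Z|>\sqrt{2vu}+bu/3\big)\le2e^{-u}\qquad\text{for all } u>0 .
\end{equation}
We first construct the norming set, following the idea of~\cite{bloom,barvinok,altschuler}.

\begin{lemma}
\label{lem:norming}
Let $\setX$ have type $(P,m)$, and let $\setS$ be a finite nonempty set of nonzero real multiples of differences $\vrho-\vrho^\star$ with $\vrho\in\setX$. There is a subset $\setT\subset\setS$ with $|\setT|\le e^{L_0}$ such that every linear functional $z$ satisfies $\max_{\setS}|z|\le e\max_{\setT}|z|$.
\end{lemma}

\begin{proof}
Write $L_0=Pj$ with $j=\lceil2\log(em)\rceil\ge4$, and note that $e^{j-1}=e^{j/2-1}e^{j/2}\ge m(1+j)$. For $\mH\in\setS$, the tensor $\mH^{\otimes L_0}$ lies in the span of the coefficients of $(\Phi(\vtheta)-\vrho^\star)^{\otimes L_0}$, a polynomial of degree at most $mL_0$ in $P$ variables. These tensors therefore span a real space of dimension
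\begin{equation}
\label{eq:dim}
N\le\binom{P+mL_0}{P}\le\big(e(1+mj)\big)^P\le e^{L_0}.
\end{equation}
Choose $\setT=\{\mH_1,\dots,\mH_N\}\subset\setS$ to maximize $|\det(\mH_1^{\otimes L_0},\dots,\mH_N^{\otimes L_0})|$, computed in a fixed basis of that space. By Cramer's rule, every $\mH\in\setS$ satisfies $\mH^{\otimes L_0}=\sum_ic_i\mH_i^{\otimes L_0}$ with $|c_i|\le1$. Applying $z^{\otimes L_0}$ gives $|z(\mH)|^{L_0}\le e^{L_0}\max_{\setT}|z|^{L_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the random linear functional $z(\mH)=\ip{\wh\vp-\calA(\vrho^\star)}{\calA(\mH)}$, and put $\wh\mD=\wh\vrho-\vrho^\star$ and $x=\|\wh\mD\|_F$. Squaring and expanding Eq.~\eqref{eq:lse}, and then using Eq.~\eqref{eq:C1}, gives the usual basic inequality
\begin{equation}
\label{eq:basic}
C_1x^2\le\|\calA(\wh\mD)\|_2^2\le2z(\wh\mD).
\end{equation}

Fix a nonzero $\mD=\vrho-\vrho^\star$ with $\vrho\in\setX$. A shot of the $q$-th POVM with outcome $k$ contributes $\ip{\mA_{q,k}}{\mD}/M$ to $\ip{\wh\vp}{\calA(\mD)}$. Thus $z(\mD)$ is a sum of $QM$ independent centered terms, each bounded by $2\|\calA(\mD)\|_\infty/M$. Its variance is at most $C_2\|\mD\|_F^2/M$ by Eq.~\eqref{eq:C2}. Equation~\eqref{eq:bernstein} with $u=2L$ yields
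\begin{equation}
\label{eq:one}
\Prob\big(|z(\mD)|>w(\mD)\big)\le2e^{-2L},\qquad
w(\mD)=2C_1\delta\|\mD\|_F+\frac{4L}{3M}\|\calA(\mD)\|_\infty .
\end{equation}

The experiment has finitely many outcomes, so $\wh\mD$ has finitely many possible values. Let $\setS$ consist of $\mD/w(\mD)$ for all possible nonzero values $\mD$; if there are none, we are done. The set $\setS$ is not random, and neither is the subset $\setT$ given by Lemma~\ref{lem:norming}. By Eq.~\eqref{eq:one} and a union bound, $\max_\setT|z|\le1$ with probability at least $1-2e^{L_0-2L}\ge1-2e^{-L}$. On this event $\max_\setS|z|\le e$, so $z(\wh\mD)\le e\,w(\wh\mD)$. Since $4e<11$ and $8e/3<8$, Eq.~\eqref{eq:basic} becomes
\begin{equation}
\label{eq:master}
x^2\le11\,\delta x+\frac{8L}{C_1M}\|\calA(\wh\mD)\|_\infty .
\end{equation}
As $\|\calA(\wh\mD)\|_\infty\le\beta x$, this proves Eq.~\eqref{eq:allM}.

For Eq.~\eqref{eq:largeM}, set $\gamma=\sqrt{C_2M/L}$, so that $\delta=\gamma L/(C_1M)$ and $C_2=\gamma C_1\delta$. We may assume $x\ge\delta$, and by Eq.~\eqref{eq:master} it suffices to show $\|\calA(\wh\mD)\|_\infty\le\gamma x$. The condition on $M$ says that $\beta\le\gamma$ or $C_1\le\gamma^2$. The first case is immediate. In the second, note that $|\ip{\mA_{q,k}}{\wh\mD}|$ is at most the larger of the nonnegative numbers $\ip{\mA_{q,k}}{\wh\vrho}$ and $\ip{\mA_{q,k}}{\vrho^\star}$. Keeping one term of Eq.~\eqref{eq:C2}, with the two states in the corresponding order, gives
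\[
|\ip{\mA_{q,k}}{\wh\mD}|^3\le C_2x^2=\gamma C_1\delta x^2\le\gamma^3x^3 .\qedhere
\]
\end{proof}

The union bound works for any positive function $w$ that satisfies the probability estimate in Eq.~\eqref{eq:one}. In particular, suppose that a measurement has a sub-Gaussian tail of the kind used in~\cite{source}, namely $\Prob(|z(\mD)|>t\|\mD\|_F)\le2e^{-Mt^2/(CC_2)}$ for all $t>0$. Then we may take $w(\mD)=\sqrt{2C}\,C_1\delta\|\mD\|_F$, and the proof gives $x\le2e\sqrt{2C}\,\delta$ with no condition on $M$.

\section{Comparison with Exact Covering Numbers}
\label{app:cover}

This appendix is not needed for Theorem~\ref{thm:main} or for the rates in Eq.~\eqref{eq:table}. Consider one of the five classes, with the map $\Phi$ of Section~\ref{sec:classes}. Let $N_\epsilon(\ol\setF)$ be the least number of closed Frobenius balls of radius $\epsilon$ that cover all $(\vrho-\vrho')/\|\vrho-\vrho'\|_F$ with distinct $\vrho,\vrho'\in\setX$. We show that Theorem~\ref{thm:main} holds with $L=20\log N_\epsilon(\ol\setF)$ whenever $0<\epsilon\le1/m$. This includes the radii chosen in~\cite{source}: $1/2$ for general states, $1/4$ for low-rank states and $1/(2n)$ for tensor networks.

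Let $s$ be the maximal rank of the differential of $\Phi$, attained at $\vtheta_0$. In every class, restricting $\vtheta$ to a suitable affine subspace produces the factors $\vv\otimes\ve_1\otimes\dots\otimes\ve_1$ with $\vv\in\C^2\subset\C^d$, padded by zero columns. The map $\vv\mapsto\vv\vv^\dagger$ has rank $3$ at $\vv\ne0$, so $s\ge3$. Also $\Phi(\vtheta_0)\ne0$, since the differential of $\mF\mF^\dagger$ vanishes where $\mF=0$.

First, $P$ may be replaced by $s$ in Theorem~\ref{thm:main}. By the constant rank theorem, there are an $s$-dimensional affine subspace $E$ and a neighborhood $U$ of $\vtheta_0$ with $\Phi(U)\subset\Phi(E)$. Suppose a linear functional annihilates a given tensor power of $\Phi(\vtheta)-\vrho^\star$ for all $\vtheta\in E$. It then does so on $U$, and hence on $\R^P$, because a polynomial that vanishes on an open set is zero. The span in Eq.~\eqref{eq:dim} can thus be bounded using the $s$ variables of $E$. This was the only use of $P$.

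Second, $N_\epsilon(\ol\setF)\ge\epsilon^{-(s-2)}$. The traceless matrices in the range of the differential at $\vtheta_0$ form a space $W$ of dimension at least $s-1$. Each is a velocity at $\vtheta_0$ of the map $\Phi/\trace\Phi$, whose values lie in the closure of $\setX$. So each unit vector of $W$ is a limit of normalized differences, and the balls cover the unit sphere of $W$. Their orthogonal projections onto an $(s-2)$-dimensional subspace of $W$ cover the unit ball of that subspace. Comparing volumes proves the claim.

Combining the two facts, the required lower bound on $L$ follows from
\[
s\lceil2\log(em)\rceil\le3(s-2)(3+2\log m)\le20(s-2)\log m\le20\log N_\epsilon(\ol\setF).
\]

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
The $3$-design property~\cite{kueng,zhu} states that, for $j\le3$, the average $\frac1K\sum_k(\vu_k\vu_k^\dagger)^{\otimes j}$ equals the sum of the $j!$ operators permuting the tensor factors, divided by $D(D+1)\cdots(D+j-1)$. For a traceless Hermitian $\mH$ and any state $\vrho$, it gives
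\[
\sum_k\ip{\mA_k}{\mH}^2=\frac{D\|\mH\|_F^2}{K(D+1)},\qquad
\sum_k\ip{\mA_k}{\mH}^2\ip{\mA_k}{\vrho}
=\frac{D^2\big(\|\mH\|_F^2+2\trace(\mH^2\vrho)\big)}{K^2(D+1)(D+2)}\le\frac{3\|\mH\|_F^2}{K^2}.
\]
This proves the first assertion.

Let $\vv_1,\dots,\vv_M$ be the observed stabilizer vectors, and put $\mG=\frac DM\sum_{i=1}^M\vv_i\vv_i^\dagger$. By the design property, $\|\calA(\vrho)\|_2$ is the same for all pure states. The LSE therefore maximizes $\ip{\wh\vp}{\calA(\vrho)}=\ip{\mG}{\vrho}/K$. That is, $\wh\vrho=\vf\vf^\dagger$ for a unit eigenvector $\vf$ of the largest eigenvalue $\lambda$ of $\mG$.

Let $x=\|\wh\vrho-\vrho^\star\|_F$, and suppose $x\le1$. Since $x^2=2-2|\vf(1)|^2$, we have $|\vf(1)|^2\ge1/2$. Then $\mG\succeq\lambda\vf\vf^\dagger$ gives $\lambda\le2\mG(1,1)$. The number $\mG(2,1)$ is the $(2,1)$ entry of the commutator $[\mG,\vrho^\star]=[\mG,\vrho^\star-\wh\vrho]$, whose Frobenius norm is at most $2\lambda x$. Hence
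\begin{equation}
\label{eq:comm}
|\mG(2,1)|\le4x\,\mG(1,1)\qquad\text{whenever } x\le1 .
\end{equation}

Let $\mG'$ be the contribution of the first $M-t$ shots to $\mG$. The design property gives
\[
\E\,\mG'(1,1)\le\frac{D^2}{K}\sum_k|\vu_k(1)|^4=\frac{2D}{D+1}\le2 .
\]
By Markov's inequality, $\mG'(1,1)\le4$ with probability at least $1/2$. Given these shots, choose $\sigma\in\{\pm1\}$ with $\sigma\operatorname{Re}\mG'(2,1)\ge0$. The vector $(\ve_1+\sigma\ve_2)/\sqrt2$ has one qubit in the state $|\pm\rangle$ and the others in $|0\rangle$, so it is a stabilizer state. Each shot returns it with probability $D/(2K)\ge1/K$.

With probability at least $\frac12K^{-t}$, therefore, $\mG'(1,1)\le4$ and the last $t$ shots all return this vector. On that event, with $\tau=tD/M$, we have $\mG(1,1)\le4+\tau/2$ and $|\mG(2,1)|\ge\tau/2$. By Eq.~\eqref{eq:comm}, either $x>1$ or
\[
x\ge\frac{\tau}{32+4\tau}\ge\frac{\min\{1,\tau\}}{36}.\qedhere
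\]
\end{proof}

\end{document}
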